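\documentclass[a4paper,DIV=11]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Lim}{Lim}
\numberwithin{equation}{section}

\begin{document}
\title{Lower bounds on the number of observation times for population models with complex eigenvalues}
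\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study population models in which each individual follows a linear ordinary differential equation, and one component of the solution is observed at times common to all individuals. If the state has dimension $n$ and the eigenvalues are real, then any $2n$ times determine the observed curve. We show that this fails for complex eigenvalues when the frequencies are not bounded a priori. For a model of $k$ oscillations with known decay rates, which has $3k$ parameters and $n=2k+1$, no choice of fewer than $6k$ times determines all curves, and almost every choice of $6k$ times does. Below this threshold, no estimator or posterior is consistent for all constant covariate-parameter relationships. The lower bound follows from a theorem of Borsuk--Ulam type: any $3K-1$ real numbers are zeros of a nonzero sum of $K$ sinusoids. For the family of all positive curves of $n$-dimensional systems, $n\geq3$, the threshold for almost every choice of times is exactly $4n-1$. For $n$-compartment models with unrestricted flows, every choice needs at least $3n-3$ times if $n\geq4$, and almost every choice needs at least $4n-3$ times if $n\geq3$.
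\end{abstract}

\section{Introduction}
\label{sec_intro}

A population model describes many individuals by one differential equation, with parameters that vary between individuals. In pharmacokinetics, one often uses a linear ordinary differential equation initial value problem (ODE-IVP)
\begin{equation}
\label{eq_ode}
 \frac{\rd}{\rd t}s(t,p)=A(p)s(t,p),\qquad s(0,p)=s_0(p)\in\R^n,\qquad t\in[0,T],
\end{equation}
of which only the blood concentration $s_1$ can be measured. The parameter $p\in\R^{d_p}$ is modelled as a function $\theta(x)$ of covariates $x$ such as age and weight. Following \cite{Lie}, we call $\theta$ the `covariate-to-parameter map' (CPM). Each measurement requires a blood sample, so one would like the number $d_o$ of observation times per individual to be small.

Lie \cite{Lie} gave posterior contraction and Bernstein--von Mises results for the CPM, for a time design that is shared by all individuals. The hypotheses include that $A(p)$ is diagonalisable over $\R$, and that $d_o$ is at least twice the number of distinct eigenvalues. Thus at most $2n$ times are needed, and they can be placed anywhere. In \cite[Section 6]{Lie}, it is asked whether $d_o$ can be reduced and whether the diagonalisability hypothesis can be weakened.

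This hypothesis excludes Jordan blocks and non-real eigenvalues. Jordan blocks do not increase the number of times needed to determine the curve $s_1(\cdot,p)$ beyond $2n$; see Proposition~\ref{prop_stability}. Non-real eigenvalues can appear once a drug circulates through three compartments, as in recycling through the liver and the gut. For example, with flow rate $\varrho$ and elimination rate $\kappa$, the matrix
\[
 \begin{bmatrix}-\kappa-\varrho&0&\varrho\\ \varrho&-\kappa-\varrho&0\\0&\varrho&-\kappa-\varrho\end{bmatrix}
\]
has the eigenvalues $-\kappa$ and $-\kappa-\tfrac32\varrho\pm i\tfrac{\sqrt3}{2}\varrho$. It is well known that equally spaced times cannot distinguish certain frequencies. One might hope that irregular spacing removes this aliasing without additional samples. We show that it does not, however the times are chosen.

We say that a time design \emph{identifies} a family of curves if any two distinct curves in the family differ at some design time. We compare curves rather than parameters, so our lower bounds are not caused by label switching or by a redundant parametrisation.

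\paragraph{Outline}
In Section~\ref{sec_zeros}, we construct solutions of linear ODE-IVPs with prescribed zeros. In Section~\ref{sec_forward}, we deduce lower bounds on $d_o$ and prove matching stability estimates for the forward operator. Section~\ref{sec_bayes} gives the consequences for inference of the CPM, and Section~\ref{sec_compartment} treats compartment models. Section~\ref{sec_conclusion} states what remains open. Two lemmas are proved in the appendices.

\paragraph{Contributions}
The table shows the values of $d_o$ that we prove to be necessary or sufficient for identification. Here $\mathcal{L}_n$ is the family of all positive curves $s_1$ of $n$-dimensional linear ODE-IVPs, and $\mathcal{C}_n\subset\mathcal{L}_n$ is the family of concentration curves of $n$-compartment models with unrestricted flows. In the last two rows $n\geq3$, and the entries $3n-3$ are for $n\geq4$.
\begin{center}
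\begin{tabular}{lcccl}
\hline
 & necessary, & necessary, & sufficient, & \\
family & every design & a.e.\ design & a.e.\ design & Theorem\\
\hline
$k$ oscillations, known decay & $6k$ & $6k$ & $6k$ & \ref{thm_6k}\\
$\mathcal{L}_n$ & $3n-3$ & $4n-1$ & $4n-1$ & \ref{thm_4n}, \ref{thm_compartment}\\
$\mathcal{C}_n$ & $3n-3$ & $4n-3$ & $4n-1$ & \ref{thm_4n}, \ref{thm_compartment}\\
\hline
\end{tabular}
\end{center}
The first row shows in particular that the least number of sampling times that determine every sum of $k$ real sinusoids is exactly $6k$.

Our main contribution is the column for every design, which rests on Theorem~\ref{thm_zeros}. The difficulty is that the times may satisfy arbitrary rational relations, and that an approximate alias does not contradict identification. We obtain exact aliases by combining a topological obstruction with o-minimal dimension theory. The sufficient conditions follow from a known dimension count.

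The lower bounds are worst-case statements about one design used for all individuals. They require that the frequencies are not bounded a priori; see Remark~\ref{rem_bounded}. Unbounded parameter sets are the natural setting for Gaussian priors, and are used in \cite[Section 5]{Lie}.

\subsection{Related work}

The closest work is due to Sontag \cite{Son96,Son02}. For an analytic model with $d_p$ parameters, almost every set of $2d_p+1$ experiments distinguishes all distinguishable pairs of parameters. Almost every set of $d_p+1$ experiments does so if one member of the pair is fixed in advance; see also \cite{Son26}. Our Lemma~\ref{lem_generic} is this argument. Sontag shows that $2d_p+1$ is optimal by means of a polynomial of degree $2d_p$ whose coefficients follow a specially constructed spiral \cite[Section 3.2]{Son02}. Viewed as an ODE-IVP, this example has $n=2d_p+1$ and is identified by any $n$ times. Thus it does not bear on whether $2n$ times suffice. We are not aware of an earlier lower bound that exceeds $2n$ by a constant factor and holds for every time design.

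Aliasing in the identification of ODEs from equally spaced data is studied in \cite{Zeng}. Cuyt and Lee \cite{CL} remove aliasing for exponential sums by using shifted grids, given a bound on the frequencies. Without such a bound, grids generated by two incommensurate steps can be used \cite[Section 8]{Oussa}. For undamped sinusoids, the two-dimensional result of \cite{DKP} yields designs of this kind with $O(k\log k)$ times. These works give sufficient conditions.

Characteristic classes were used by Cohen and Handel \cite{CH} to obtain lower bounds in interpolation problems, and Lemma~\ref{lem_bu} is an instance of the parametrised Borsuk--Ulam theorem \cite{Dold}. These tools do not apply directly here, because the set of ordered frequency vectors is contractible. Lemma~\ref{lem_paths} supplies the missing step. To construct compartment models, we use Brauer's rank-one shift of an eigenvalue \cite{Brauer}. Our contraction result uses the framework of \cite{Nickl} in the same way as \cite{Lie}.

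\subsection{Notation}

We write $[n]\coloneqq\{1,\ldots,n\}$, $D\coloneqq\rd/\rd t$, and $\norm{f}_T\coloneqq\sup_{t\in[0,T]}\abs{f(t)}$. The Euclidean and spectral norms are denoted by $\norm{\cdot}_2$.

A \emph{design} consists of times $t_1<\cdots<t_{d_o}$ in $[0,T]$, and `almost every' (a.e.) refers to Lebesgue measure. A design is \emph{rationally independent} if its times are linearly independent over $\mathbb{Q}$. Almost every design has this property. When proving that a design fails to identify a family, we may add times to it, and we can do so while preserving rational independence.

A set or map is \emph{definable} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. Polynomials, the real exponential function, and the restrictions of sine and cosine to bounded intervals are definable. Definable sets are closed under finite unions, complements, products, projections and closures. A family $(Z_\eta)_{\eta\in(0,1)}$ is definable if $\{(\eta,x):x\in Z_\eta\}$ is, and likewise for families of maps.

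\section{Zeros of solutions to linear ODE-IVPs}
\label{sec_zeros}

The difference of two observed curves solves a scalar linear ODE with constant coefficients. We therefore ask how many zeros of such a solution can be prescribed. For real eigenvalues the answer is classical; compare \cite[Lemma 2.7]{Lie}.

\begin{lemma}
\label{lem_rolle}
If a real polynomial $Q$ of degree $\ell\geq1$ has only real roots, then every nonzero solution of $Q(D)f=0$ has at most $\ell-1$ real zeros.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_rolle}]
Let $\lambda$ be a root of $Q$ and let $g\coloneqq(D-\lambda)f=e^{\lambda t}D(e^{-\lambda t}f)$. If $g=0$, then $f$ has no zeros. Otherwise, $g$ has a zero between any two zeros of $f$ by Rolle's theorem, and the claim follows by induction on $\ell$.
\end{proof}

The main result of this section states that each sinusoid of free frequency provides three prescribed zeros, up to one zero lost to scaling. For integers $K\geq1$ and $q\geq0$, let $S$ denote the unit sphere of $\C^K\times\R^q$.

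\begin{theorem}[Prescribed zeros]
\label{thm_zeros}
Let $\sigma\in\R^K$ and $\Delta>0$, and let $t_1,\ldots,t_{d_o}$ be real numbers, where $d_o\leq3K+q-1$. Let $(\Psi_\eta)_{\eta\in(0,1)}$ be a definable family of continuous odd maps $\R^q\to\R^{d_o}$. Then there exists $\Omega<\infty$ such that, for arbitrarily small $\eta$, the system
\begin{equation}
\label{eq_system}
 \sum_{l\in[K]}e^{\sigma_lt_j}\re\bigl(c_le^{i\omega_lt_j}\bigr)+\Psi_\eta(y)_j=0,\qquad j\in[d_o],
\end{equation}
has a solution with $(c,y)\in S$, $\omega_K\leq\Omega$, and $\omega_l-\omega_{l-1}\geq\Delta$ for $l\in[K]$, where $\omega_0\coloneqq0$.
\end{theorem}

For $q=0$ and $\sigma=0$, the theorem states that any $3K-1$ real numbers are zeros of a nonzero sum of $K$ sinusoids. The maps $\Psi_\eta$ are needed only in Section~\ref{sec_compartment}.

To prepare the proof, define
\[
 \chi(\omega)\coloneqq(e^{i\omega t_j})_{j\in[d_o]}\in\C^{d_o},
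\]
and let $\T$ be the closure of $\chi(\R)$. It is a compact connected Lie group under componentwise multiplication, and the inverse of $w\in\T$ is the complex conjugate $\bar w$. By Kronecker's theorem, $\T$ consists of all $w$ with $\abs{w_j}=1$ such that $\prod_jw_j^{\nu_j}=1$ whenever $\nu\in\Z^{d_o}$ and $\sum_j\nu_jt_j=0$. These $\nu$ form a finitely generated group, so $\T$ is real algebraic. The image under $\chi$ of every half-line is dense in $\T$.

A topological argument will give solutions of \eqref{eq_system} in which each $\chi(\omega_l)$ is replaced by some point of $\T$. In general $\chi(\R)$ is a null subset of $\T$, so such solutions are not enough. We shall show that if there were no true solution, then the set of these generalised solutions would be too small to carry the topological obstruction.

We use the following facts about definable sets; see \cite[Chapters 4 and 6]{vdD}.
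\begin{enumerate}
\item[(D1)] A definable subset of $\T^K$ is nowhere dense in $\T^K$ if and only if its dimension is less than $\dim\T^K$.
\item[(D2)] If $W\subset X\times Y$ is definable, then the set $X_e$ of points whose fibre in $W$ has dimension $e$ is definable, and $W\cap(X_e\times Y)$ has dimension $\dim X_e+e$.
\item[(D3)] If $W$ is definable and nonempty, then $\dim(\operatorname{cl}(W)\setminus W)<\dim W$.
\item[(D4)] If $W$ is definable and $x\in\operatorname{cl}(W)$, then there is a definable curve $(0,1)\ni\eta\mapsto x_\eta\in W$ with $x_\eta\to x$ as $\eta\to0$.
\end{enumerate}

\begin{definition}
For $Z\subset\T^K$, let
\[
 Z^+\coloneqq\bigl\{(w_l\chi(u_l))_{l\in[K]}:w\in Z,\ u\in[-1,1]^K\bigr\}.
\]
We call $Z$ \emph{thin} if $Z$ is definable and $Z^+$ is nowhere dense in $\T^K$.
\end{definition}

We regard $\T^0$ as a point, so that its only thin subset is empty. Finite unions and definable subsets of thin sets are thin. For a definable family $(Z_\eta)_{\eta\in(0,1)}$ of subsets of $\T^K$, let $\Lim Z_\eta$ be the set of limits of sequences $x_i\in Z_{\eta_i}$ with $\eta_i\to0$. This set is compact and definable. A compact set that is disjoint from $\Lim Z_\eta$ is disjoint from $Z_\eta$ for all sufficiently small $\eta$.

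\begin{lemma}
\label{lem_limits}
Let $(Z_\eta)_{\eta\in(0,1)}$ be a definable family of subsets of $\T^K$. Then $\Lim Z_\eta$ is thin if either of the following conditions holds.
\begin{enumerate}
\item[(a)] Every $Z_\eta$ is thin.
\item[(b)] For every $x$ in a dense subset of $\T^K$, there is $\eta_x>0$ with $x\notin Z_\eta^+$ for all $\eta<\eta_x$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_limits}]
Since $(\Lim Z_\eta)^+\subset\Lim(Z_\eta^+)$, it suffices to show that $\Lim(Z_\eta^+)$ is nowhere dense.

We first recall a standard fact: if $(B_\eta)$ is a definable family of nowhere dense sets, then $\Lim B_\eta$ is nowhere dense. Indeed, $W\coloneqq\{(\eta,x):x\in B_\eta\}$ has dimension at most $\dim\T^K$ by (D1) and (D2). Since $\{0\}\times\Lim B_\eta\subset\operatorname{cl}(W)\setminus W$, the fact follows from (D3). Taking $B_\eta=Z_\eta^+$ proves case (a).

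In case (b), let $B_\eta$ be the boundary of $Z_\eta^+$ in $\T^K$. It is nowhere dense, by (D3) applied to $Z_\eta^+$ and to its complement. Hence every nonempty open set contains a nonempty connected open set $U$ whose closure is disjoint from $\Lim B_\eta$. For all small $\eta$ we have $U\cap B_\eta=\emptyset$, so $U$ is either contained in $Z_\eta^+$ or disjoint from it. Since $U$ contains a point $x$ as in (b), the second alternative holds for all small $\eta$. As $U$ is open, it is disjoint from $\Lim(Z_\eta^+)$.
\end{proof}

The next lemma is the key step.

\begin{lemma}[Avoiding a thin set]
\label{lem_paths}
Let $Z\subset\T^K$ be compact and thin. Then there are continuous paths $\gamma_l:[0,1]\to\T$, $l\in[K]$, such that $\gamma_l(1)=\overline{\gamma_l(0)}$ and $\prod_{l\in[K]}\gamma_l([0,1])$ is disjoint from $Z$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_paths}]
We use induction on $K$. For $K=0$ the set $Z$ is empty. Let $K\geq1$, and for $E\subset\T$ define
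\[
 Z[E]\coloneqq\{x\in\T^{K-1}:(x,w)\in Z\text{ for some }w\in E\}.
\]
The fibre of $Z^+$ over a value $z$ of the last coordinate is $Z[z\chi([-1,1])]^+$. By (D1) and (D2), the set
\[
 G\coloneqq\{z\in\T:Z[z\chi([-1,1])]\text{ is thin}\}
\]
is definable and has nowhere dense complement. In particular, there is $R>0$ with $\chi(R)\in G$. For this $R$, the compact set $Z[\{\chi(R)\}]$ is thin.

Let $G_R$ be the set of $z\in\T$ such that $z\chi(j)\in G$ for all integers $j$ with $\abs{j}\leq R$. It is definable and dense. The intervals $[j-1,j+1]$ cover $[-R,R]$, so $Z[z\chi([-R,R])]$ is thin for every $z\in G_R$. By (D4), there is a definable curve $z_\eta\in G_R$ that converges to the identity of $\T$. By Lemma~\ref{lem_limits}(a), the compact set
\[
 Z'\coloneqq Z[\{\chi(R)\}]\cup\Lim Z[z_\eta\chi([-R,R])]
\]
is thin. The induction hypothesis gives paths $\gamma_1,\ldots,\gamma_{K-1}$ such that the product $\Gamma$ of their images is disjoint from $Z'$.

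Since $\Gamma$ and $Z$ are compact, $\chi(R)$ has a path-connected neighbourhood $U$ in $\T$ with $(\Gamma\times U)\cap Z=\emptyset$. Fix $\eta$ so small that $\Gamma$ is disjoint from $Z[z_\eta\chi([-R,R])]$, and that both $z_\eta\chi(R)$ and $\bar z_\eta\chi(R)$ lie in $U$. Let $\gamma_K$ first follow $u\mapsto z_\eta\chi(u)$ from $u=-R$ to $u=R$, and then continue inside $U$ to the point
\[
 \bar z_\eta\chi(R)=\overline{z_\eta\chi(-R)}.
\]
Then $\gamma_K(1)=\overline{\gamma_K(0)}$, and $\Gamma\times\gamma_K([0,1])$ is disjoint from $Z$.
\end{proof}

The topological obstruction is as follows. We prove it in Appendix~\ref{app_aux}.

\begin{lemma}
\label{lem_bu}
Let $\Phi:[0,1]^K\times S\to\R^{d_o}$ be continuous, with $\Phi(u,-c,-y)=-\Phi(u,c,y)$. Suppose that whenever $u_l=1$, the value of $\Phi$ is unchanged if $(u_l,c_l)$ is replaced by $(0,\bar c_l)$. If $d_o\leq3K+q-1$, then $\Phi$ has a zero.
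\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_zeros}]
For $w=(w_l)_{l\in[K]}\in\T^K$ and $(c,y)\in S$, define
\[
 F_\eta(w,c,y)\coloneqq\Bigl(\sum_{l\in[K]}e^{\sigma_lt_j}\re(c_lw_{l,j})\Bigr)_{j\in[d_o]}+\Psi_\eta(y).
\]
Let $Z_\eta$ be the set of $w$ for which $F_\eta(w,\cdot)$ has a zero in $S$. These sets form a definable family.

Suppose the theorem is false. Then for every $\Omega$, there is no solution of the stated kind once $\eta$ is small enough. Consider a point $x=(\chi(\omega_l))_{l\in[K]}$ with $\omega_l-\omega_{l-1}\geq\Delta+2$ for all $l$. If $x\in Z_\eta^+$, then \eqref{eq_system} has a solution with frequencies $\omega_l'$ satisfying $\abs{\omega_l'-\omega_l}\leq1$. These frequencies have gaps at least $\Delta$ and are bounded by $\omega_K+1$. Hence $x\notin Z_\eta^+$ for all small $\eta$. Such points $x$ are dense in $\T^K$, so $\Lim Z_\eta$ is thin by Lemma~\ref{lem_limits}(b).

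Apply Lemma~\ref{lem_paths} to $\Lim Z_\eta$. For small $\eta$, the product of the resulting paths is disjoint from $Z_\eta$. Thus
\[
 \Phi(u,c,y)\coloneqq F_\eta\bigl((\gamma_l(u_l))_{l\in[K]},c,y\bigr)
\]
has no zero. It is odd in $(c,y)$, and $\re(c_l\gamma_l(1))=\re(\bar c_l\gamma_l(0))$. This contradicts Lemma~\ref{lem_bu}.
\end{proof}

For rationally independent times, more zeros can be prescribed. In the presence of a single sinusoid, each real exponential provides two zeros, instead of the one allowed by Lemma~\ref{lem_rolle}. For $z=(a,\lambda)\in\R^\ell\times\R^\ell$, write $h(t;z)\coloneqq\sum_{i\in[\ell]}a_ie^{\lambda_it}$.

\begin{proposition}
\label{prop_independent}
Let $\ell\geq1$, and consider a rationally independent design with $d_o=2\ell+2$. Let $z^*$ have nonzero coefficients $a_i^*$ and distinct exponents $\lambda_i^*$, and let $\rho>\max_j\abs{h(t_j;z^*)}$. Then for every $\epsilon>0$, the map
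\[
 (z,\phi,\omega)\mapsto\bigl(\rho\cos(\omega t_j+\phi)-h(t_j;z)\bigr)_{j\in[d_o]}
\]
has a zero at which its derivative is invertible, with $\norm{z-z^*}_2<\epsilon$, $\abs{\phi}<\epsilon$ and $\omega>0$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop_independent}]
Choose $\vartheta_j\in(0,\pi)$ with $\rho\cos\vartheta_j=h(t_j;z^*)$. For $\psi\in\R^{d_o}$, let
\[
 F_\psi(z,\phi,\mu)\coloneqq\bigl(\rho\cos(\psi_j+\mu t_j+\phi)-h(t_j;z)\bigr)_{j\in[d_o]}.
\]
If $\psi_j=\varepsilon_j\vartheta_j$ with signs $\varepsilon_j\in\{-1,1\}$, then $F_\psi(z^*,0,0)=0$. Expanding the Jacobian determinant at this point along the columns for $\phi$ and $\mu$ gives
\[
 \rho^2\sum_{j<j'}\pm\,\varepsilon_j\varepsilon_{j'}(t_{j'}-t_j)\sin\vartheta_j\sin\vartheta_{j'}\,M_{jj'}.
\]
Here the signs $\pm$ do not depend on $\varepsilon$, and $M_{jj'}$ is the determinant of the $2\ell$ functions $e^{\lambda_i^*t}$ and $a_i^*te^{\lambda_i^*t}$ at the $2\ell$ times other than $t_j$ and $t_{j'}$. By Lemma~\ref{lem_rolle}, $M_{jj'}\neq0$. The products $\varepsilon_j\varepsilon_{j'}$ are linearly independent functions on $\{-1,1\}^{d_o}$, so we can fix signs for which the determinant is nonzero.

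By the implicit function theorem, $F_\psi$ has a zero with invertible derivative and with $\norm{z-z^*}_2<\epsilon$, $\abs{\phi}<\epsilon$ and $\abs{\mu}<1$, for every $\psi$ in a neighbourhood of $(\varepsilon_j\vartheta_j)_j$. By Kronecker's theorem, some $\psi$ in this neighbourhood is congruent modulo $2\pi$ to $(\Omega t_j)_j$ with $\Omega>1$. We take $\omega\coloneqq\Omega+\mu$.
\end{proof}

\section{Forward operator and size of the time design}
\label{sec_forward}

We keep the regularity and positivity hypotheses of \cite[Assumptions 2.1 and 3.1]{Lie}, and impose no condition on the eigenvalues.

\begin{assumption}
\label{asmp_model}
The maps $A$ and $s_0$ in \eqref{eq_ode} are locally Lipschitz on $\R^{d_p}$, and $s_1(t,p)>0$ for all $(t,p)\in[0,T]\times\R^{d_p}$.
\end{assumption}

Let $\mathcal{X}\subset\R^{d_x}$ be the set of covariates and $\mu_X$ their law. For CPMs $\theta,\theta':\mathcal{X}\to\R^{d_p}$, define the forward operator and the distance between predicted curves by
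\[
 \G(\theta)(x)\coloneqq\bigl(\log s_1(t_j,\theta(x))\bigr)_{j\in[d_o]},\qquad
 d(\theta,\theta')^2\coloneqq\int_{\mathcal{X}}\norm{s_1(\cdot,\theta(x))-s_1(\cdot,\theta'(x))}_T^2\,\mu_X(\rd x).
\]

Our main example is the \emph{oscillator model}. Fix $k\geq1$ and known rates $\sigma_1,\ldots,\sigma_k\leq\sigma_0\leq0$, which need not be distinct. For $p=(a_l,b_l,\omega_l)_{l\in[k]}\in\R^{3k}$, let
\begin{equation}
\label{eq_oscillator}
 s_1(t,p)=ke^{\sigma_0t}+\sum_{l\in[k]}e^{\sigma_lt}\,\frac{a_l\cos\omega_lt+b_l\sin\omega_lt}{\sqrt{1+a_l^2+b_l^2}}.
\end{equation}
The first term and the denominators serve only to make $s_1$ positive. The $l$-th summand ranges over all functions $e^{\sigma_lt}\re(ce^{i\omega t})$ with $\abs{c}<1$. The model has the form \eqref{eq_ode} with $n=2k+1$: take the block diagonal matrix with blocks $\sigma_0$ and $\left[\begin{smallmatrix}\sigma_l&\omega_l\\-\omega_l&\sigma_l\end{smallmatrix}\right]$, and change coordinates so that $s_1$ is the sum of the first components of the blocks. Assumption~\ref{asmp_model} holds, and $A(p)$ is diagonalisable over $\C$.

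We begin with sufficient conditions. The following lemma is the dimension count of \cite{Son96,Son02}, with a proof included for convenience.

\begin{lemma}
\label{lem_generic}
Let $(Q_\xi)_{\xi\in\R^r}$ be monic real polynomials of degree $\ell\geq2$ whose coefficients depend smoothly on $\xi$, and let $d_o\geq r+\ell$. Then for almost every design, no nonzero solution of any of the equations $Q_\xi(D)f=0$ vanishes at all design times.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_generic}]
Let $V$ be the product of $\R^r$ and the unit sphere of $\R^\ell$. For $v=(\xi,v')\in V$, let $f(\cdot;v)$ solve $Q_\xi(D)f=0$ with $(f,\ldots,D^{\ell-1}f)(0)=v'$. This function is smooth in $(t,v)$, and its zeros in $t$ have multiplicity at most $\ell-1$. For $\nu\in[\ell-1]^{d_o}$, the conditions
\[
 D^{\nu_j-1}f(t_j;v)=0\neq D^{\nu_j}f(t_j;v),\qquad j\in[d_o],
\]
define a submanifold of $V\times\R^{d_o}$ of dimension $r+\ell-1<d_o$, by the implicit function theorem. Its projection to $\R^{d_o}$ is a null set. Every exceptional design lies in one of these finitely many projections.
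\end{proof}

\begin{proposition}[Stability estimate]
\label{prop_stability}
Suppose Assumption~\ref{asmp_model} holds, and consider
\begin{enumerate}
\item[(a)] any design with $d_o\geq2n$, if every $A(p)$ has only real eigenvalues;
\item[(b)] almost any design with $d_o\geq6k$, for the oscillator model; or
\item[(c)] almost any design with $d_o\geq4n-1$, in general.
\end{enumerate}
Then for every $M>0$ there is $C>0$ such that
\[
 d(\theta,\theta')\leq C\norm{\G(\theta)-\G(\theta')}_{L^2_{\mu_X}}\qquad\text{whenever }\norm{\theta}_\infty,\norm{\theta'}_\infty\leq M.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop_stability}]
The difference $s_1(\cdot,p)-s_1(\cdot,p')$ solves $Q_{p,p'}(D)f=0$ for a monic polynomial that depends continuously on $(p,p')$. In cases (a) and (c), we take the product of the characteristic polynomials of $A(p)$ and $A(p')$. In case (b), we take
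\[
 Q_{p,p'}(z)\coloneqq\prod_{l\in[k]}\bigl((z-\sigma_l)^2+\omega_l^2\bigr)\bigl((z-\sigma_l)^2+(\omega_l')^2\bigr).
\]
We claim that no nonzero solution vanishes on the design. In case (a) this is Lemma~\ref{lem_rolle}. In case (b) it is Lemma~\ref{lem_generic} with $r=2k$ and $\ell=4k$. For case (c), let $Q$ be any monic real polynomial of degree $2n$, and let $\mu\in\R$ be the mean of its roots. If $Q(D)f=0$, then $e^{-\mu t}f$ has the same zeros as $f$ and is annihilated by $Q(D+\mu)$, which has no term of degree $2n-1$. So Lemma~\ref{lem_generic} applies with $r=2n-1$ and $\ell=2n$.

By the claim, $\norm{f}_T/\norm{(f(t_j))_j}_2$ is a continuous function of $(p,p')$ and of the unit vector of initial values of $f$. It is therefore bounded for $\norm{p}_2,\norm{p'}_2\leq M$. For these parameters $s_1$ is bounded, and $\abs{u-u'}\leq\max\{u,u'\}\abs{\log u-\log u'}$ for $u,u'>0$. This gives the estimate pointwise in $x$, and integration completes the proof.
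\end{proof}

The next two theorems show that the numbers in (b) and (c) are optimal. Let
\[
 \delta_*\coloneqq\tfrac18\min_{l\in[k]}e^{\sigma_lT}.
\]

\begin{theorem}[Threshold for the oscillator model]
\label{thm_6k}
For every design with $d_o<6k$, there are $p,p'\in\R^{3k}$ such that the curves \eqref{eq_oscillator} satisfy
\[
 s_1(t_j,p)=s_1(t_j,p')\quad\text{for all }j\in[d_o],\qquad\norm{s_1(\cdot,p)-s_1(\cdot,p')}_T\geq2\delta_*.
\]
Almost every design with $d_o\geq6k$ identifies the curves \eqref{eq_oscillator}.
\end{theorem}

The first term of \eqref{eq_oscillator} cancels in differences, and the amplitudes can be rescaled. Hence the same threshold holds for the family of all sums $\sum_{l\in[k]}e^{\sigma_lt}\re(c_le^{i\omega_lt})$.

\begin{proof}[Proof of Theorem~\ref{thm_6k}]
The second statement is Proposition~\ref{prop_stability}(b) for constant CPMs. For the first, apply Theorem~\ref{thm_zeros} with $K=2k$, $q=0$ and $\sigma_{k+l}\coloneqq\sigma_l$. We obtain a function
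\[
 f(t)=\sum_{l\in[2k]}e^{\sigma_lt}\re(c_le^{i\omega_lt}),\qquad\sum_{l\in[2k]}\abs{c_l}^2=1,
\]
that vanishes on the design. Let $p$ correspond to $(c_l/2,\omega_l)_{l\in[k]}$, and $p'$ to $(-c_{k+l}/2,\omega_{k+l})_{l\in[k]}$. Then $s_1(\cdot,p)-s_1(\cdot,p')=f/2$.

The function $f^2$ is the sum of $\frac12\sum_l\abs{c_l}^2e^{2\sigma_lt}$ and of damped sinusoids of frequency at least $\Delta$. Thus
\[
 \norm{f}_T^2\geq\frac1T\int_0^Tf(t)^2\,\rd t\geq\frac12(8\delta_*)^2-\frac{C}{\Delta},
\]
where $C$ depends only on $k$ and $T$. Choosing $\Delta$ large gives $\norm{f}_T\geq4\delta_*$.
\end{proof}

Recall that $\mathcal{L}_n$ consists of all curves $t\mapsto(e^{At}s_0)_1$ that are positive on $[0,T]$, where $A\in\R^{n\times n}$ and $s_0\in\R^n$. Using companion matrices, we see that it contains every solution of a real scalar ODE of order $n$ with constant coefficients that is positive on $[0,T]$.

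\begin{theorem}[Threshold for almost every design]
\label{thm_4n}
Let $n\geq3$. No rationally independent design with $d_o\leq4n-2$ identifies $\mathcal{L}_n$. Almost every design with $d_o\geq4n-1$ identifies $\mathcal{L}_n$.
\end{theorem}

In the proof, one of the two confounded curves is a sum of $n$ real exponentials with positive coefficients, as in \cite{Lie}. The other has a single pair of non-real eigenvalues.

\begin{proof}[Proof of Theorem~\ref{thm_4n}]
The second statement was shown in the proof of Proposition~\ref{prop_stability}(c). For the first, we may assume that $d_o=4n-2$. Let $h^-$ and $h^+$ be sums of $n$ and $n-2$ real exponentials respectively, each with positive coefficients that add up to one. Choose the $2n-2$ exponents distinct and so small that $\norm{h^\pm-1}_T<1/4$.

Apply Proposition~\ref{prop_independent} to $h^--h^+$, with $\ell=2n-2$ and $\rho=1/2$. After an arbitrarily small change of the coefficients and exponents, the curves
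\[
 h^+(t)+\tfrac12\cos(\omega t+\phi)\qquad\text{and}\qquad h^-(t)
\]
agree on the design. Both are positive on $[0,T]$ and solve ODEs of order $n$. They are distinct because $\omega>0$.
\end{proof}

\begin{remark}
\label{rem_bounded}
If all eigenvalues lie in a known compact set, then any $2n$ times in a sufficiently short interval identify the curves. Otherwise, by compactness and Rolle's theorem, normalised differences would converge to a nonzero solution of an ODE of order $2n$ with a zero of multiplicity $2n$, which is impossible. The admissible length of the interval depends on the compact set.
\end{remark}

\section{Consequences for the Bayesian inverse problem}
\label{sec_bayes}

We use the observation model of \cite[Section 4]{Lie}. The data $\mathcal{D}_N=(Y^{(i)},X^{(i)})_{i\in[N]}$ satisfy
\[
 Y^{(i)}=\G(\theta_0)(X^{(i)})+\varepsilon^{(i)},\qquad X^{(i)}\sim\mu_X,\qquad\varepsilon^{(i)}\sim\mathcal{N}(0,\varsigma^2I),
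\]
where all $X^{(i)}$ and $\varepsilon^{(i)}$ are independent and $\varsigma>0$ is known.

\begin{theorem}[Inconsistency below the threshold]
\label{thm_inconsistent}
Consider the oscillator model, any covariate law, and any design with $d_o<6k$. There are two constant CPMs $\theta^+$ and $\theta^-$ such that, for every $N$ and every data-dependent probability measure $\Pi(\cdot\mid\mathcal{D}_N)$ on CPMs,
\[
 \max_{\theta_0\in\{\theta^+,\theta^-\}}\mathbb{E}_{\theta_0}\Pi\bigl(\theta:d(\theta,\theta_0)\geq\delta_*\mid\mathcal{D}_N\bigr)\geq\frac12.
\]
\end{theorem}

This covers the posterior for every prior, and every estimator viewed as a point mass. The radius $\delta_*$ depends on neither $N$ nor the design.

\begin{proof}[Proof of Theorem~\ref{thm_inconsistent}]
Let $\theta^+\equiv p$ and $\theta^-\equiv p'$, with $p,p'$ from Theorem~\ref{thm_6k}. The data have the same law under both CPMs. The open $d$-balls of radius $\delta_*$ around them are disjoint, so one ball has expected mass at most $1/2$.
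\end{proof}

At the threshold, we recover the rate in \cite{Lie} for the distance $d$.

\begin{assumption}
\label{asmp_prior}
The set $\mathcal{X}$ is a bounded domain with smooth boundary, and $\mu_X$ has a bounded Lebesgue density. The base prior $\Pi'$ is a centred Gaussian measure on $C(\overline{\mathcal{X}},\R^{d_p})$. Its reproducing kernel Hilbert space $\mathcal{H}$ embeds continuously into $H^\alpha(\mathcal{X},\R^{d_p})$ for an integer $\alpha>d_x/2$. The prior $\Pi_N$ is the law of $N^{-d_x/(4\alpha+2d_x)}\theta'$, where $\theta'\sim\Pi'$.
\end{assumption}

\begin{theorem}[Posterior contraction]
\label{thm_contraction}
Suppose the hypotheses of Proposition~\ref{prop_stability} and Assumption~\ref{asmp_prior} hold. Let $\theta_0\in\mathcal{H}$ and $\delta_N\coloneqq N^{-\alpha/(2\alpha+d_x)}$. Then for some $C>0$, we have $\Pi_N(\theta:d(\theta,\theta_0)\leq C\delta_N\mid\mathcal{D}_N)\to1$ in probability under $\theta_0$.
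\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm_contraction}]
By Assumption~\ref{asmp_model}, the maps $p\mapsto\log s_1(t_j,p)$ are bounded and Lipschitz on bounded sets. Hence, on every ball of $C(\overline{\mathcal{X}},\R^{d_p})$, the operator $\G$ is uniformly bounded and is Lipschitz from $L^2(\mathcal{X})$ to $L^2_{\mu_X}$. For such operators and for priors as in Assumption~\ref{asmp_prior}, \cite[Theorem 2.2.2]{Nickl} states that for $M$ large enough,
\[
 \Pi_N\bigl(\theta:\norm{\theta}_\infty\leq M,\ \norm{\G(\theta)-\G(\theta_0)}_{L^2_{\mu_X}}\leq M\delta_N\mid\mathcal{D}_N\bigr)\to1
\]
in probability. We take $M\geq\norm{\theta_0}_\infty$ and apply Proposition~\ref{prop_stability}.
\end{proof}

\section{Application to compartment models}
\label{sec_compartment}

We now show that nonnegative flows and conservation of mass do not remove the obstruction. A matrix is \emph{compartmental} if its off-diagonal entries are nonnegative and its column sums are nonpositive. If a dose is given to the first compartment at time $0$, then the concentration in that compartment belongs to
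\[
 \mathcal{C}_n\coloneqq\bigl\{t\mapsto C\,(e^{At})_{11}:C>0,\ A\in\R^{n\times n}\text{ compartmental}\bigr\},
\]
where $C$ is the dose divided by the volume. The curves of the two-compartment model in \cite{Lie} belong to $\mathcal{C}_2$. Since $(e^{At})_{11}\geq e^{A_{11}t}$, we have $\mathcal{C}_n\subset\mathcal{L}_n$. Thus almost every design with $4n-1$ times identifies $\mathcal{C}_n$.

\begin{theorem}
\label{thm_compartment}
Suppose a design identifies $\mathcal{C}_n$.
\begin{enumerate}
\item[(a)] If $n\geq4$, then $d_o\geq3n-2$ for even $n$, and $d_o\geq3n-3$ for odd $n$.
\item[(b)] If $n\geq3$ and the design is rationally independent, then $d_o\geq4n-3$.
\end{enumerate}
\end{theorem}

For three compartments, almost every design thus needs at least nine times, compared with six for real eigenvalues. The proof of Theorem~\ref{thm_inconsistent} turns each bound into an inconsistency statement, with a radius that depends on the design.

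The following lemma converts curves into concentration curves by adding one dominant exponential. We prove it in Appendix~\ref{app_realisation}.

\begin{lemma}
\label{lem_realisation}
For $n\geq3$ and $M\geq1$, there is $\Lambda_0$ with the following property. Let $g(t)=b^\top e^{Bt}x$, where $B\in\R^{(n-1)\times(n-1)}$ and $b,x\in\R^{n-1}$ have norm at most $M$, and $g(0)\geq1/M$. If $a\in[1/M,M]$ and $\kappa>\Lambda\geq\Lambda_0$, then $t\mapsto e^{-\kappa t}(ae^{\Lambda t}+g(t))$ belongs to $\mathcal{C}_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_compartment}]
(a) Let $k\coloneqq\lfloor n/2\rfloor-1\geq1$ and $r\coloneqq n-2k\in\{2,3\}$. The asserted bound is $d_o\geq6k+2r$, so suppose that $d_o\leq6k+2r-1$. Let $\lambda_1\coloneqq1/\eta$, $\lambda_2\coloneqq-3$ and $\lambda_3\coloneqq-6$. For $y=(\alpha_i,\beta_i)_{i\in[r]}\in\R^{2r}$, define
\[
 h_\eta(t;y)\coloneqq\sum_{i\in[r]}(n+\alpha_i)e^{(\lambda_i+\beta_i)t},\qquad
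 \Psi_\eta(y)\coloneqq\bigl(h_\eta(t_j;y)-h_\eta(t_j;-y)\bigr)_{j\in[d_o]}.
\]
This is a definable family of continuous odd maps. Apply Theorem~\ref{thm_zeros} with $K=2k$, $q=2r$, $\sigma=0$ and $\Delta=1$. For arbitrarily small $\eta$, we obtain $(c,y)\in S$ and distinct frequencies in $(0,\Omega]$ such that
\[
 f^+(t)\coloneqq h_\eta(t;y)+\sum_{l\leq k}\re(c_le^{i\omega_lt}),\qquad
 f^-(t)\coloneqq h_\eta(t;-y)-\sum_{l>k}\re(c_le^{i\omega_lt})
\]
agree on the design. If $c\neq0$, then $f^+\neq f^-$ because the frequencies are distinct and positive. If $c=0$, then $y\neq0$, and $f^+\neq f^-$ because the intervals $[\lambda_i-1,\lambda_i+1]$ are disjoint and $n\pm\alpha_i>0$.

Write $f^\pm(t)=(n\pm\alpha_1)e^{(1/\eta\pm\beta_1)t}+g^\pm(t)$. Each $g^\pm$ consists of $r-1$ real exponentials and $k$ sinusoids. It therefore has the form $b^\top e^{Bt}x$ with a block diagonal matrix of size $r-1+2k=n-1$. The norms of $B$, $b$ and $x$ are bounded in terms of $n$ and $\Omega$, and $g^\pm(0)\geq n-1-k\geq1$. Since $\Omega$ does not depend on $\eta$, Lemma~\ref{lem_realisation} applies for small $\eta$, with $\kappa\coloneqq1/\eta+2$. Thus $e^{-\kappa t}f^+$ and $e^{-\kappa t}f^-$ are distinct elements of $\mathcal{C}_n$ that agree on the design.

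(b) It suffices to show that a rationally independent design with $m\coloneqq4n-4$ times does not identify $\mathcal{C}_n$. Let $h^-$ and $h^+$ be sums of $n-1$ and $n-3$ real exponentials, with positive coefficients and with all exponents distinct. Apply Proposition~\ref{prop_independent} to $h^--h^+$ and the first $m-2$ times, with $\ell=2n-4$, a large $\rho$ and a small $\epsilon$. For $\zeta=(z,\phi,\omega)$, let
\[
 g^+_\zeta(t)\coloneqq h^+(t;z)+\rho\cos(\omega t+\phi),\qquad g^-_\zeta(t)\coloneqq h^-(t;z),\qquad f_\zeta\coloneqq g^+_\zeta-g^-_\zeta.
\]
The map $F(\zeta)\coloneqq(f_\zeta(t_j))_{j\in[m-2]}$ has a zero with invertible derivative. Fix a closed ball $U$ around this zero that contains no other zero, and on which $\omega>0$ and $g_\zeta^\pm(0)>0$. Then $F$ has Brouwer degree $\pm1$ on $U$.

We use the dominant exponentials to match the last two times. For large $\Lambda$ and $\zeta\in U$, let $L_\zeta$ be the affine function with
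\[
 L_\zeta(t_j)=\log\bigl(1+e^{-\Lambda t_j}f_\zeta(t_j)\bigr),\qquad j\in\{m-1,m\}.
\]
Its coefficients are continuous in $\zeta$ and are $O(e^{-\Lambda t_{m-1}})$ uniformly on $U$, as $\Lambda\to\infty$. The curves
\begin{equation}
\label{eq_pair}
 e^{\Lambda t}+g_\zeta^+(t)\qquad\text{and}\qquad e^{\Lambda t+L_\zeta(t)}+g^-_\zeta(t)
\end{equation}
agree at $t_{m-1}$ and $t_m$. For $j\leq m-2$, their difference at $t_j$ is
\[
 f_\zeta(t_j)-e^{\Lambda t_j}\bigl(e^{L_\zeta(t_j)}-1\bigr)=F(\zeta)_j+O\bigl(e^{-\Lambda(t_{m-1}-t_{m-2})}\bigr),
\]
uniformly on $U$. The degree is unchanged by uniformly small perturbations. So for every large $\Lambda$, there is $\zeta\in U$ for which the curves \eqref{eq_pair} agree on the whole design. They are distinct because $\omega>0$. Since $U$ is compact, Lemma~\ref{lem_realisation} applies to both curves with a constant $M$ that does not depend on $\Lambda$. For large $\Lambda$, multiplying them by $e^{-(\Lambda+1)t}$ gives the required elements of $\mathcal{C}_n$.
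\end{proof}

\section{Conclusion}
\label{sec_conclusion}

We examined how far the diagonalisability hypothesis of \cite{Lie} can be weakened while keeping a common design with $2n$ times. For the recovery of concentration curves, Jordan blocks with real eigenvalues can be admitted at no cost. Complex eigenvalues of unbounded frequency cannot, even for compartment models. The oscillator model needs exactly $6k=3n-3$ times for the best design, and the family $\mathcal{L}_n$ needs exactly $4n-1$ times for almost every design.

Three questions remain open. For the best design and unknown decay rates, our bounds leave a gap between $3n-3$ and $4n-1$, and we do not know whether rational relations between the times can help. For $\mathcal{C}_n$ and almost every design, they leave a gap between $4n-3$ and $4n-1$. Finally, the compartment models that we construct have flows between all pairs of compartments. A prescribed sparse flow graph, such as a single cycle, may need fewer times.

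\appendix

\section{Auxiliary results}
\label{app_aux}

\begin{proof}[Proof of Lemma~\ref{lem_bu}]
By appending zero components to $\Phi$, we may assume that $d_o=3K+q-1$. Let $P$ be the quotient of $\R^K\times S$ by the commuting maps $(u_l,c_l)\mapsto(u_l+1,\bar c_l)$, $l\in[K]$, and $(c,y)\mapsto(-c,-y)$. The action is free and properly discontinuous, so $P$ is a closed smooth manifold of dimension $K+(2K+q-1)=d_o$. Maps with the symmetries of $\Phi$ are the sections of a vector bundle of rank $d_o$ over $P$.

The parity of the number of zeros is the same for all smooth sections that are transverse to the zero section \cite[Chapter 5]{Hirsch}. A continuous section without zeros can be approximated by a smooth section without zeros. It therefore suffices to exhibit a transverse section with exactly one zero.

Consider the map
\[
 E(u,c,y)\coloneqq\Bigl(\bigl(\re c_l,\ \im c_l\cos\pi u_l,\ \im c_l\sin\pi u_l\bigr)_{l\in[K]},\ y\Bigr).
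\]
It takes values in the unit sphere of $\R^{3K+q}$, is odd in $(c,y)$, and is invariant under $(u_l,c_l)\mapsto(u_l+1,\bar c_l)$. Let $e\coloneqq K^{-1/2}((0,0,1)_{l\in[K]},0)$, and let $\Phi_0$ be the orthogonal projection of $E$ onto $e^\perp\cong\R^{d_o}$. Then $\Phi_0$ is a smooth section, and it vanishes exactly where $E=\pm e$.

For $u\in[0,1]^K$, this means that $u_l=1/2$ for all $l$, $y=0$, and $c=\pm iK^{-1/2}(1,\ldots,1)$. These conditions describe one point of $P$. There all $\im c_l$ are nonzero, so $(\im c_l,\pi u_l)$ are local polar coordinates and $E$ is a local diffeomorphism onto the sphere. The projection of the sphere onto $e^\perp$ is a local diffeomorphism at $\pm e$. Hence the zero is transverse.
\end{proof}

\section{Construction of compartment models}
\label{app_realisation}

\begin{proof}[Proof of Lemma~\ref{lem_realisation}]
Let $\mathbf{1}\in\R^n$ be the vector of ones, $H\coloneqq\mathbf{1}^\perp$, and $e_1$ the first basis vector. Define
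\[
 C\coloneqq a+g(0),\qquad v\coloneqq\frac1C\Bigl(a,\frac{g(0)}{n-1},\ldots,\frac{g(0)}{n-1}\Bigr)^\top.
\]
Then $\mathbf{1}^\top v=1$, and the entries of $v$ have a positive lower bound that depends only on $n$ and $M$. The vector $C(e_1-v)$ lies in $H$, and its first entry is $g(0)=b^\top x>0$. Thus
\[
 \R^{n-1}=\R x\oplus b^\perp,\qquad H=\R(e_1-v)\oplus(H\cap e_1^\perp).
\]
Let $J:\R^{n-1}\to H$ be a linear map that sends $x$ to $C(e_1-v)$ and maps $b^\perp$ isometrically onto $H\cap e_1^\perp$. It is invertible, and $(J\xi)_1=b^\top\xi$ for all $\xi$. In the decompositions above, the coefficient of $x$ in $\xi$ is $b^\top\xi/g(0)$, and the coefficient of $C(e_1-v)$ in $h\in H$ is $h_1/g(0)$. Hence $\norm{J}_2$ and $\norm{J^{-1}}_2$ are bounded in terms of $n$ and $M$.

Following the idea of \cite{Brauer}, let
\[
 A_0\coloneqq\Lambda v\mathbf{1}^\top+JBJ^{-1}(I-v\mathbf{1}^\top).
\]
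The second term is bounded in terms of $n$ and $M$. So there is $\Lambda_0(n,M)$ such that all entries of $A_0$ are positive for $\Lambda\geq\Lambda_0$. Since $\mathbf{1}^\top A_0=\Lambda\mathbf{1}^\top$, the matrix $A\coloneqq A_0-\kappa I$ is compartmental. Finally, $A_0v=\Lambda v$, $A_0J=JB$ and $Ce_1=Cv+Jx$. Therefore
\[
 C\,(e^{At})_{11}=e^{-\kappa t}\bigl(Ce^{\Lambda t}v+Je^{Bt}x\bigr)_1=e^{-\kappa t}\bigl(ae^{\Lambda t}+g(t)\bigr).\qedhere
\]
\end{proof}

\end{document}
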